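# How Much Information Do Prices Aggregate under Machine Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure how much private information a price aggregates when traders form beliefs with Chow–Liu trees. We take the market of Ellis, Piccione and Zhang (2026), with CARA traders and normal noise, and allow any payoff distribution with finite variance. When signals are conditionally independent and supply noise is not too large, one scalar equation gives the precision of the price in every equilibrium, to within the precision of a single signal. If the payoff is absolutely continuous with probability $D$ and discrete otherwise, a large market aggregates the share $\sqrt D/(1+\sqrt D)$ of its information. With finitely many payoffs, $n$ signals produce a price worth only order $\log n$ of them. Both extremes survive as bounds for conditionally i.i.d. non-normal signals. In smooth models, price-taking traders aggregate at most half asymptotically, whatever their preferences and the trading rule. With a binary payoff and risk aversion bounded above and below, the logarithmic bound holds in every monotone equilibrium, whatever the distribution of supply.

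## 1. Introduction

The case for using markets as forecasting devices rests on large numbers. Each participant knows little, but the price is supposed to know nearly everything that they know together. Grossman (1976) and Hellwig (1980) establish this for Bayesian traders. Ellis, Piccione and Zhang (2026), henceforth EPZ, show that aggregation is incomplete when traders instead fit a Chow and Liu (1968) tree (CLT) to equilibrium data. In their large symmetric market, however, the shortfall in squared correlation is only of order $1/n$. One might conclude that machine learning causes a small loss which disappears in thick markets.

This paper asks how large the loss is and what determines it. The answer depends on a feature that plays no role in the Bayesian benchmark, namely the distribution of the payoff. The normal payoff studied by EPZ is the most favorable case, and even there a large market wastes half of its information. A bond that seldom defaults wastes most of it. A prediction market wastes all but a vanishing share.

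Section 2 derives the comparison that drives these results. The algorithm links a signal to the value only if the signal's footprint in the price, measured by their mutual information given the value, is no greater than what the signal still says about the value given the price. The exception is a price less informative than that signal alone. As a market grows, the footprint shrinks polynomially. The remaining uncertainty about the value therefore cannot shrink much faster, even when the traders' information would eliminate it at an exponential rate.

Section 3 sets out the market, and Section 4 contains the main results. Traders have CARA utility, signal errors and supply are normal, and the payoff has any distribution with finite variance. An equilibrium exists, and every equilibrium price is equivalent to observing the value with normal noise of some precision $y$. Let $\tau$ be the precision of all signals pooled, and $M(y)$ the minimum mean squared error of estimating the value at precision $y$. Consider the equation
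$$y=(\tau-y)^2M(y).$$
No equilibrium price is more precise than both the root of this equation and the best single signal. If errors are independent and supply noise is below an explicit threshold, every equilibrium is within one signal's precision of the root.

In large markets of this kind the equation yields a dimension law. For payoffs with no singular continuous part, the share $y/\tau$ converges to $\sqrt D/(1+\sqrt D)$. Here $D$ is the mass of the continuous part, which is the Rényi information dimension of the payoff. With finitely many payoffs, $y$ grows only like $\log\tau$. For example, take an event with even odds and a million signals of unit precision. Every equilibrium price is less informative than 170 of them.

We then drop normal noise and CARA utility, and consider conditionally i.i.d. signals. For smooth payoff and signal distributions, one half is an asymptotic ceiling for all preferences and all rules that turn price-contingent orders into a price. For binary payoffs, the logarithmic ceiling holds in every equilibrium with downward-sloping demand in which high prices are good news. This requires only that absolute risk aversion be bounded above and below and that log-likelihood ratios have finite variance. These two results bound equilibria and do not assert that one exists.

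Section 5 gives examples and a remedy. In the symmetric binary market with normal signals, suppose the training data record only whether the price exceeded one half. There is then an equilibrium that loses only a bounded number of signals.

The equilibrium concept, the fixed point over trees, and the observation that an informative price displaces the edge from signal to value are due to EPZ. They build on the Bayesian-network approach of Spiegler (2016). The case of our equation with a normal payoff and symmetric traders is implicit in their Theorem 3. Shimao (2026) also studies markets whose forecasts are retrained on equilibrium data. Our construction of nonlinear prices uses the separability of CARA demand that Breon-Drish (2015) exploits for Bayesian traders. Vives (1993) obtains slow learning from prices through a different, dynamic mechanism.

Our tools from information theory come from Guo, Shamai and Verdú (2005) and Wu and Verdú (2011). The bound of one half uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). It is related to the cost of not fitting the training data, which Cheng, Duchi and Kuditipudi (2022) and Cheng and Barber (2026) study in linear regression. There the constraint on fit is imposed, whereas here equilibrium creates it.

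## 2. Chow–Liu Trees

Write $\mathcal I$ for mutual information and $H$ for entropy, in nats. Given finitely many random variables, assign the weight $\mathcal I(x;x')$ to each edge $\{x,x'\}$. A **CLT** is a spanning tree of maximal total weight. A tree $R$ approximates the joint distribution by the product of the true conditional distributions along its edges. Chow and Liu (1968) show that a CLT minimizes the Kullback–Leibler divergence of this approximation from the truth.

We use two standard properties, each of which follows by exchanging one edge.

- **(T1)** An edge that is strictly the lightest in some triangle belongs to no CLT.
- **(T2)** If a CLT omits $\{x,x'\}$, then every edge on its path from $x$ to $x'$ has weight at least $\mathcal I(x;x')$.

Consider a value $v$, a signal $s$ and a price $p$. Let $R_v$, $R_s$ and $R_p$ be the three trees on these variables, each named after its middle node. The chain rule gives
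$$\mathcal I(s;p)-\mathcal I(s;v)=\mathcal I(s;p\mid v)-\mathcal I(s;v\mid p).\tag{1}$$
We call the first term on the right the signal's *footprint* and the second its *residual value*. If the price is more informative about $v$ than the signal is, (T1) allows the edge $\{v,s\}$ only when the footprint is at most the residual value.

### 2.1. Normal noise and CLT

Let $v$ have a nondegenerate distribution $\pi$ with variance $\sigma_v^2<\infty$. For an independent standard normal $N$, define
$$M(y)=E\big[\operatorname{Var}(v\mid \sqrt y\,v+N)\big].$$
The function $M$ is continuous, positive and nonincreasing, and
$$M(y)\le\frac{\sigma_v^2}{1+\sigma_v^2y}<\frac1y,\qquad \mathcal I(v;\sqrt y\,v+N)=\frac12\int_0^yM.\tag{2}$$
The first bound holds with equality for normal $v$. See Guo, Shamai and Verdú (2005) and Guo, Wu, Shamai and Verdú (2011).

**Lemma 1.** *Let $s=v+\epsilon$ and $z=\sqrt y\,v+N$. Suppose $(\epsilon,N)$ is centered normal and independent of $v$, with variances $1/\tau_s$ and $1$ and correlation $c\in(-1,1)$. Put $\delta=(\sqrt{\tau_s}-c\sqrt y)^2/(1-c^2)$. Then*
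$$2\big[\mathcal I(s;z)-\mathcal I(s;v)\big]=-\log(1-c^2)-\int_y^{y+\delta}M.\tag{3}$$
*If $y>0$, then $h=c\sqrt{y/\tau_s}$ satisfies the following.*

*(a) If $\mathcal I(s;z)\le\mathcal I(s;v)$, then $h^2\le(1-h)^2\,yM(y)$.*

*(b) If $\mathcal I(s;z)\ge\mathcal I(s;v)$, then $h^2\ge(1-h)^2\,yM(y+\delta)$.*

The number $h$ is the coefficient from regressing the error in $s$ on the error in $z/\sqrt y$. It measures how much of the signal has been absorbed into $z$.

## 3. Asset market model

There are $n$ types of trader, each of unit mass. The risky asset pays $v\sim\pi$, as in Section 2.1. Prices lie in $\mathcal P$, the interior of the convex hull of the support of $\pi$. A trader of type $i$ who buys $x$ units at price $p$ has utility $-\exp(-x(v-p)/r^i)$, where $r^i>0$.

Type $i$ observes $J$ signals $s^i_j=v+\epsilon^i_j$, where $\epsilon^i\sim N(0,\Sigma^i)$ and $\Sigma^i$ is positive definite. Supply is $u\sim N(0,\sigma_u^2)$ with $\sigma_u>0$. The variables $v,u,\epsilon^1,\dots,\epsilon^n$ are independent.

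We index signals by $k=(i,j)$. Let $\tau_k=1/\operatorname{Var}(\epsilon_k)$, let $r_k=r^i$, and let $\Sigma$ be the covariance matrix of all errors. Put
$$\tau=\mathbf 1'\Sigma^{-1}\mathbf 1,\qquad \bar\tau=\max_k\tau_k,\qquad \underline r=\min_i r^i.$$
For learning about $v$, the pooled signals are equivalent to one signal of precision $\tau$. We say that *errors are independent* if $\Sigma$ is diagonal. In that case $\tau=\sum_k\tau_k$.

Type $i$ fits a tree $R$ to the variables $(v,s^i_1,\dots,s^i_J,p)$. Under the fitted distribution, only the neighbors of $v$ matter for predicting it. Let $S_R$ be the set of signals adjacent to $v$, let $f_k$ be the conditional density of $s_k$, and let $\beta(\cdot\mid p)$ be the distribution of $v$ given the price. The trader's belief is
$$\nu_R(dv\mid s^i,p)\ \propto\ \beta_R(dv\mid p)\prod_{k\in S_R}f_k(s_k\mid v),\tag{4}$$
where $\beta_R=\beta$ if $\{v,p\}\in R$ and $\beta_R=\pi$ otherwise.

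**Definition 1.** A *CLT equilibrium* consists of a measurable price function $p=P(\vec s,u)$, a kernel $\beta$, distributions $\mu^i$ over trees, and measurable demands $x^i_R$, such that:

1. $\beta(\cdot\mid p)$ is a version of the conditional distribution of $v$ given $p$;
2. if $\mu^i(R)>0$, then $x^i_R(s^i,p)$ uniquely maximizes expected utility under (4), for every $s^i$ and every $p\in\mathcal P$;
3. if $\mu^i(R)>0$, then $R$ is a CLT for the equilibrium distribution of $(v,s^i,p)$;
4. $\sum_{i,R}\mu^i(R)\,x^i_R(s^i,P(\vec s,u))=u$ for every $(\vec s,u)$;
5. two states with the same aggregate excess demand schedule have the same price.

EPZ take $\pi$ normal and $P$ linear. Their equilibria satisfy condition 5, which replaces linearity here. It says that the auctioneer knows only the net orders.

## 4. Analysis

We first reduce equilibrium to a finite-dimensional problem. We then determine how informative the price is. Finally, we show which conclusions hold without normal noise or CARA utility.

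### 4.1. Existence

Let $m_k$ be the fraction of the traders observing $s_k$ whose tree contains $\{v,s_k\}$. Define
$$\gamma_k=r_k\tau_km_k,\qquad \Gamma=\sum_k\gamma_k,\qquad Z=\gamma\cdot\vec s-u.$$

**Theorem 1.** *A CLT equilibrium exists. In every CLT equilibrium, $\Gamma>0$, and $p$ and $Z$ are functions of each other.*

Observing the price is therefore equivalent to observing $Z/\Gamma$. This equals $v$ plus independent normal noise with precision
$$y=\frac{\Gamma^2}{\gamma'\Sigma\gamma+\sigma_u^2}.$$
We call $y$ the *precision of the price* and $y/\tau$ the *share of information aggregated*. If errors are independent and every signal has precision $\tau_0$, the price is worth $y/\tau_0$ signals.

### 4.2. Equilibrium information

Let $y^*$ be the solution in $(0,\tau)$ of
$$y^*=(\tau-y^*)^2\,M(y^*).\tag{5}$$
It exists and is unique, because $y/(\tau-y)^2$ increases from $0$ to $\infty$ and $M$ is nonincreasing. By (2), $y^*<\tau/2$.

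**Theorem 2.** *Every CLT equilibrium satisfies*
$$y\le\max\{y^*,\bar\tau\}.$$
*If errors are independent and $\sigma_u^2\le\underline r^2\tau$, then every CLT equilibrium satisfies*
$$|y-y^*|\le\bar\tau.$$

The root $y^*$ does not depend on risk tolerances, on supply noise, or on how information is divided among traders.

To see where (5) comes from, suppose the price absorbs the share $h=y/\tau$ of each of many small signals. The footprint of signal $k$ is about $\tau_kh^2/(2y)$, and its residual value is about $\tau_k(1-h)^2M(y)/2$. If the footprint were larger, nobody would trade on the signal. If it were smaller, everybody would, and the supply noise would be too weak to keep $h$ down. Equating the two gives (5). The proof makes these comparisons exact and allows signals to be absorbed unequally.

**Theorem 3 (Dimension law).** *Fix $\pi$. Consider a sequence of economies with independent errors in which $\tau\to\infty$, $\bar\tau$ is bounded, and $\sigma_u^2\le\underline r^2\tau$. Select any CLT equilibrium of each.*

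*(i) If $\pi=(1-D)\pi_d+D\pi_c$, with $\pi_d$ discrete, $\pi_c$ absolutely continuous and $D\in[0,1]$, then*
$$\frac y\tau\ \longrightarrow\ \frac{\sqrt D}{1+\sqrt D}.$$

*(ii) If $\pi$ has finite support and $\Delta$ is the smallest distance between two of its points, then*
$$y=\Big(\frac{16}{\Delta^2}+o(1)\Big)\log\tau\qquad\text{and}\qquad E[\operatorname{Var}(v\mid p)]=\tau^{-2+o(1)}.$$
*By contrast, $E[\operatorname{Var}(v\mid\vec s)]=\exp\big(-(\Delta^2/8+o(1))\,\tau\big)$.*

The condition on $\sigma_u$ eventually holds whenever supply noise is bounded and risk tolerances are bounded away from zero. By Theorem 2, the limits for $y$ remain upper bounds with arbitrary supply noise and correlated errors.

A payoff that is easier to learn thus leads to less aggregation. Once the price has identified an atom of $\pi$, private signals have almost no residual value, but they still leave a footprint. The algorithm then links them to the price, and traders stop using them.

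### 4.3. Other signals, preferences and trading rules

In this subsection $J=1$. Given $v$, the signals $s^1,\dots,s^n$ are i.i.d. with density $f(\cdot\mid v)$ with respect to a $\sigma$-finite measure.

Consider any institution in which price-taking traders submit an action for each possible price, chosen in light of belief (4) at that price. An arbitrary rule maps these schedules and an independent shock to the price. The schedule of a trader using $R_p$ does not depend on her signal. Every equilibrium of such an institution therefore produces an outcome of the following kind.

**Definition 2.** A random variable $p$ is a *CLT outcome* if there is a set $A$ of types such that:

1. $p$ is a function of $(s^i)_{i\in A}$ and a shock independent of $(v,\vec s)$;
2. for each $i\in A$, the edge $\{v,s^i\}$ belongs to some CLT for $(v,s^i,p)$.

Put $\ell(s,\theta)=\log f(s\mid\theta)$. We call the model *smooth* if the following conditions hold.

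- The value lies in a compact interval $\Theta$. Its density $\pi$ is $C^1$, vanishes at the endpoints, and has $\int\pi'^2/\pi<\infty$.
- The densities $f(\cdot\mid\theta)$ are positive, define distinct distributions, and have positive Fisher information.
- The function $\ell$ is $C^3$ in $\theta$. Its first three derivatives are bounded by some $B(s)$ with $\int(1+B^4)\sup_\theta f(s\mid\theta)\,ds<\infty$.

Let $K(\theta,\theta')$ be the Kullback–Leibler divergence of $f(\cdot\mid\theta')$ from $f(\cdot\mid\theta)$. We measure the information in a variable $x$ by the risk
$$L(x)=\inf_{\hat v}E\,K\big(v,\hat v(x)\big),$$
where the infimum is over $\Theta$-valued estimators. With normal signals, $L$ is proportional to the mean squared error.

**Theorem 4.** *In a smooth model there is a constant $C$ such that, for every $n$, every CLT outcome satisfies*
$$L(p)\ge\frac{1-Cn^{-1/4}}{n}.$$
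*Pooling $n'$ signals gives $L(s^1,\dots,s^{n'})\le(1+o(1))/(2n')$ as $n'\to\infty$.*

Asymptotically, the price is worth at most half of the signals. With normal signals, Theorem 3(i) shows that the competitive market attains this bound.

The proof rests on one exact inequality. If the price beats a single signal, no estimate based on it can fit the signals in $A$ better, on average, than the true value does. An efficient estimate always fits its sample better than the truth, and undoing that advantage doubles its risk.

Now let $v\in\{0,1\}$. Assume that $t(s)=\log[f(s\mid1)/f(s\mid0)]$ is finite, nonconstant, and has finite variance in each state. Type $i$ has any increasing $C^2$ utility on $\mathbb R$ whose absolute risk aversion lies in a fixed interval $[\underline a,\bar a]\subset(0,\infty)$. Supply has any distribution and is independent of $(v,\vec s)$.

Definition 1 applies with these changes, and market clearing is still required for every $u\in\mathbb R$. Call an equilibrium *monotone* if $\beta(\{1\}\mid p)$ is nondecreasing in $p$ and aggregate demand is strictly decreasing in $p$ at every signal profile.

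**Theorem 5.** *There is a constant $c>0$, depending only on $\pi$, $f$, $\underline a$ and $\bar a$, such that every monotone CLT equilibrium of this binary market satisfies*
$$H(v\mid p)\ge c/n^2.$$
*Consequently, there is a constant $C$ such that, for large $n$, pooling $\lceil C\log n\rceil$ signals leaves less entropy in $v$ than observing the price does.*

The equilibria constructed for Theorem 1 are monotone, and Theorem 3(ii) shows that the exponent $2$ cannot be lowered. Monotone equilibria also exist for identical CARA traders with finite-valued signals and a positive log-concave supply density (Appendix A.6). We do not prove existence for other preferences.

## 5. Examples

Throughout this section we return to the model of Section 3. We take $J=1$, a common precision $\tau_0$ and a common risk tolerance $r$, so that $\tau=n\tau_0$.

### 5.1. Benchmark: Bayesian traders

Suppose the price reveals $Z=\gamma\sum_is^i-u$, and define $h$ and $c$ as in Lemma 1. A Bayesian's log-likelihood for $v$ is quadratic, and the coefficient on $v\,s^i$ is $\tau_0(1-h)/(1-c^2)$ whatever $\pi$ is. The demand calculation in Appendix A.2 shows that a symmetric equilibrium has
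$$\gamma=\frac{r\tau_0(1-h)}{1-c^2}\ge r\tau_0(1-h),\qquad h=\frac y\tau=\frac{n\gamma^2}{n\gamma^2+\tau_0\sigma_u^2}.$$
Hence $y/\tau\to1$ as $n\to\infty$, for every $\pi$. The role of dimension in Theorem 3 is entirely due to the algorithm.

### 5.2. Normal payoffs

For normal $\pi$, equation (5) gives $y^*=\tau^2/(2\tau+\sigma_v^{-2})$. By (2), no distribution with the same variance has a larger root. The value $\max\{y^*,\tau_0\}$ reproduces both low-noise regimes in Theorem 3 of EPZ.

This case explains the factor of two. When traders mix between $R_v$ and $R_p$, each signal is as correlated with the price as with the value. After rescaling, $(\vec s,p)$ then has the same distribution as $(\vec s,v)$. The price is a *random draw* from the pooled posterior, and such a draw has twice the mean squared error of the posterior mean.

### 5.3. Bonds, options and bets

In each example, signals concern the payoff of the security itself, and $D$ is the probability that the payoff falls in its continuous range.

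| Security | $D$ | Limiting share aggregated |
|---|---|---|
| Equity with a payoff density | $1$ | $1/2$ |
| Option that expires worthless half the time | $1/2$ | $\sqrt2-1$ |
| Bond with 4% default risk and continuous recovery | $0.04$ | $1/6$ |
| Bet on an event | $0$ | $0$ |

For a bet with $v$ uniform on $\{0,1\}$, let $b$ be the posterior probability of $v=1$ at precision $y$. Then
$$M(y)=E[b(1-b)]\le\tfrac12E\sqrt{b(1-b)}=\tfrac14e^{-y/8}.$$
With $n=10^6$ and $\tau_0=1$, equation (5) gives $y^*\le\frac14\,10^{12}e^{-y^*/8}$, so $y^*<170$. This is the example in the introduction.

### 5.4. Rounding the price

A small footprint matters because the data record the price exactly. Keep $v$ uniform on $\{0,1\}$, and suppose the algorithm sees only $q=\mathbb 1\{p>1/2\}$. Formally, $q$ replaces $p$ as a node of the tree and as the conditioning variable in $\beta$. Trade still takes place at $p$.

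**Theorem 6.** *Fix $\tau_0$, $r$ and $\sigma_u$. For all large $n$, the market with rounded data has a CLT equilibrium whose price has precision*
$$y\ge\tau-\max\{6,\sigma_u^2/r^2\}.$$

Discarding almost all of the price data raises the worth of the price from order $\log n$ signals to $n-O(1)$. The variable $q$ is almost always equal to $v$, so a signal's footprint in it is exponentially small, as is its residual value. Smooth models differ: by Theorem 4, the variable that the algorithms observe can never carry asymptotically more than half of the information.

## 6. Conclusion

When traders learn with Chow–Liu trees, the informativeness of the price depends on what is being traded. Large markets with independent normal errors keep half of their information about a payoff with a density, and a logarithmic amount about a payoff with finitely many values.

Like EPZ, we use first-order trees and assume that the algorithm knows the equilibrium distribution exactly. In large binary markets, the choice of tree turns on very small differences in mutual information, so finite training samples may change the outcome. It also remains open whether the share $\sqrt D/(1+\sqrt D)$ applies to mixed payoffs under general preferences.

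## Appendix A. Proofs

### A.1. Proof of Lemma 1

Given $v$, the pair $(s,z)$ is normal with correlation $c$, so $\mathcal I(s;z\mid v)=-\frac12\log(1-c^2)$. The variable
$$w=\frac{\sqrt{\tau_s}\,s-cz}{\sqrt{1-c^2}}$$
equals $\pm\sqrt\delta\,v+N'$, where $N'$ is standard normal and independent of $(v,N)$. For learning about $v$, the pair $(s,z)$ is equivalent to $(w,z)$, and hence to one observation of precision $y+\delta$. By (2), $\mathcal I(s;v\mid z)=\frac12\int_y^{y+\delta}M$. Equation (3) now follows from (1).

Note that
$$c^2=h^2\tau_s/y,\qquad (1-c^2)\,\delta=\tau_s(1-h)^2.$$

(a) Apply the first bound in (2) conditionally on $z$, and then Jensen's inequality. This gives $M(y+x)\le M(y)/(1+xM(y))$ for $x\ge0$. The integral in (3) is therefore at most $\log(1+\delta M(y))$. The hypothesis implies $1\le(1-c^2)(1+\delta M(y))$, that is, $c^2\le\tau_s(1-h)^2M(y)$. This is the claim.

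(b) The hypothesis implies
$$\frac{c^2}{1-c^2}\ge-\log(1-c^2)\ge\delta M(y+\delta).$$
Multiplying by $(1-c^2)y/\tau_s$ gives the claim. ∎

### A.2. Proof of Theorem 1

*Demand.* Put $\theta_R=\sum_{k\in S_R}\tau_ks_k$ and $\tau_R=\sum_{k\in S_R}\tau_k$. By (4), expected utility is a positive multiple, independent of $x$, of
$$-\int\exp\Big[\Big(\theta_R-\frac x{r^i}\Big)(v-p)-\frac{\tau_Rv^2}2\Big]\beta_R(dv\mid p).$$
The optimal value of $\theta_R-x/r^i$ thus depends only on $p$. Calling it $\xi_R(p)$, we have
$$x^i_R(s^i,p)=r^i\big(\theta_R-\xi_R(p)\big).$$
Aggregate excess demand is $Z-g(p)$, where $g=\sum_{i,R}\mu^i(R)r^i\xi_R$. Market clearing gives $Z=g(p)$. Condition 5 makes $p$ a function of $Z$.

If $\gamma=0$, then $\mathcal I(v;Z)=0<\mathcal I(v;s_k)$. By (T2), every CLT then links $v$ to some signal, so $\gamma\ne0$. This contradiction shows that $\Gamma>0$.

*Trees.* For any profile $\vec\mu$, define $\gamma$ and $Z$ as in the text, and compute edge weights with $Z$ in place of $p$. Since $\sigma_u>0$, the precision $y$ and the conditional correlations $c_k\in(-1,1)$ between $s_k$ and $Z$ are continuous in $\vec\mu$, including where $\gamma=0$. By (2) and (3), so are the weights.

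Map $\vec\mu$ to the set of profiles supported on CLTs for these weights. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. The preceding argument shows that $\Gamma>0$ there, so $y>0$.

*Price.* For $\lambda>0$, put $\Lambda_\lambda(\xi)=\log\int e^{\xi v-\lambda v^2/2}\pi(dv)$. This function is finite, smooth and strictly convex. Its derivative is the mean of the tilted distribution and maps $\mathbb R$ onto $\mathcal P$.

Let $\chi_R=\mathbb 1\{\{v,p\}\in R\}$ and $\lambda_R=\tau_R+\chi_Ry$. We have $\lambda_R>0$ because $v$ has a neighbor. Define $p=\Pi(z)$ by
$$z\Big(1+\frac y\Gamma\sum_{i,R}\mu^i(R)r^i\chi_R\Big)=\sum_{i,R}\mu^i(R)r^i\,(\Lambda'_{\lambda_R})^{-1}(p).$$
The right side is an increasing bijection from $\mathcal P$ to $\mathbb R$, so $\Pi$ is an increasing bijection from $\mathbb R$ to $\mathcal P$. Set $P(\vec s,u)=\Pi(Z)$ and
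$$\beta(dv\mid p)\propto\exp\big(y\,\Pi^{-1}(p)\,v/\Gamma-yv^2/2\big)\pi(dv).$$
This is the correct conditional distribution. The first-order condition for demand gives
$$\xi_R(p)=(\Lambda'_{\lambda_R})^{-1}(p)-\chi_R\,y\,\Pi^{-1}(p)/\Gamma.$$
Hence $g=\Pi^{-1}$ and the market clears. Mutual information is unchanged by the bijection $\Pi$, so all five conditions hold. ∎

### A.3. Proof of Theorem 2

Let $a=\gamma/\Gamma$. Then $a\ge0$, $\sum_ka_k=1$, and $Z/\Gamma=v+a\cdot\epsilon-u/\Gamma$. Apply Lemma 1 to $s_k$ and $z=\sqrt y\,Z/\Gamma$. Its coefficient $h$ is $h_k=y(\Sigma a)_k$. Therefore
$$\sum_ka_kh_k=y\,a'\Sigma a=1-\omega,\qquad\text{where }\ \omega=\frac{y\sigma_u^2}{\Gamma^2}>0.\tag{6}$$

**Step 1: used signals are not absorbed too much.** Suppose $a_k>0$ and $y>\tau_k$. Some CLT contains $\{v,s_k\}$, and (2) gives $\mathcal I(v;p)>\mathcal I(v;s_k)$. By (T1), $\mathcal I(s_k;p)\le\mathcal I(s_k;v)$. Lemma 1(a) and $yM(y)<1$ then give
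$$h_k\le\bar h:=\frac{\sqrt{yM(y)}}{1+\sqrt{yM(y)}}<\frac12.$$

**Step 2: the upper bound.** Suppose $y>\bar\tau$. The Cauchy–Schwarz inequality gives $a'\Sigma a\ge1/\tau$. By (6) and Step 1, $y/\tau\le\bar h$. This rearranges to $y\le(\tau-y)^2M(y)$, so $y\le y^*$. The first claim follows.

From now on, errors are independent and $\sigma_u^2\le\underline r^2\tau$. It remains to show that $y\ge y^*-\bar\tau$. If $\tau\le2\bar\tau$, then $y^*<\bar\tau$ and there is nothing to prove. So let $\tau>2\bar\tau$.

By Step 2, $\varphi:=y/\tau<1/2$. Now $h_k=ya_k/\tau_k\ge0$, and so $\sum_k\tau_kh_k=y$. Let $k$ minimize $h_k$, and write $\eta=h_k$. Then $\eta\le\varphi$.

**Step 3: $m_k<1$.** Suppose $m_k=1$. Then $\eta=yr_k/\Gamma$, and
$$\omega=\frac{\sigma_u^2\eta^2}{r_k^2\,y}\le\frac{\eta^2}\varphi\le\varphi<\frac12.\tag{7}$$
By (6), some signal $l$ has $h_l>1/2$. For any such signal, Step 1 forces $\tau_l\ge y$, so $a_l=h_l\tau_l/y\ge h_l>1/2$. There is therefore exactly one.

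Put $b=1-a_l\in[0,1/2)$. By (6),
$$\omega\ge1-(1-b)^2-\frac b2\ge b.$$
The other signals have total precision at least $\tau/2$ and satisfy $\sum_{j\ne l}\tau_jh_j=yb$. Hence $\eta\le2b\varphi$, and (7) gives $\omega\le4b^2\varphi\le2b^2$. Thus $b\le2b^2$, which forces $b=0$ and then $\omega=0$. This contradicts (6).

**Step 4: the lower bound.** By Step 3, some CLT omits $\{v,s_k\}$. For any other signal $s_j$, conditional independence and (2) give
$$\mathcal I(s_k;v)-\mathcal I(s_k;s_j)=\mathcal I(s_k;v\mid s_j)=\frac12\int_{\tau_j}^{\tau_j+\tau_k}M>0.$$
By (T2), the path from $s_k$ to $v$ must begin with $\{s_k,p\}$, and $\mathcal I(s_k;p)\ge\mathcal I(s_k;v)$.

In Lemma 1 we have $c^2=a_k\eta\le\eta$, so $\delta\le\tau_k(1-\eta)\le\bar\tau$. Lemma 1(b) and $\eta\le\varphi$ yield
$$\Big(\frac{y}{\tau-y}\Big)^2\ge\Big(\frac\eta{1-\eta}\Big)^2\ge y\,M(y+\bar\tau).$$
The number $y'=y+\bar\tau$ is less than $\tau$ and therefore satisfies $y'\ge(\tau-y')^2M(y')$. Hence $y'\ge y^*$. ∎

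### A.4. Proof of Theorem 3

Since $y^*<\tau/2$ and $M$ is positive and nonincreasing, (5) implies that $y^*\to\infty$. By Theorem 2, $y-y^*$ is bounded.

(i) Wu and Verdú (2011) prove that $yM(y)\to D$ as $y\to\infty$ when $\pi$ is a mixture of a discrete distribution and an absolutely continuous one, with weight $D$ on the latter. By (5),
$$\frac{y^*}{\tau-y^*}=\sqrt{y^*M(y^*)}\to\sqrt D.$$

(ii) Let $\Phi$ be the standard normal distribution function. At precision $y$, choosing the nearest point of the support errs with probability at most $2\Phi(-\Delta\sqrt y/2)$. Thus $M(y)\le C\,\Phi(-\Delta\sqrt y/2)$.

Conversely, take two atoms at distance $\Delta$. Every estimate is at least $\Delta/2$ from one of them. The minimum of the two corresponding normal densities integrates to $2\Phi(-\Delta\sqrt y/2)$. Thus $M(y)\ge c\,\Phi(-\Delta\sqrt y/2)$ for some $c>0$. It follows that
$$\log M(y)=-(\Delta^2/8+o(1))\,y.$$
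Taking logarithms in (5) gives $(\Delta^2/8+o(1))\,y^*=2\log\tau+O(1)$. The claims follow because $E[\operatorname{Var}(v\mid p)]=M(y)$ and $E[\operatorname{Var}(v\mid\vec s)]=M(\tau)$. ∎

### A.5. Proof of Theorem 4

All constants depend only on $\pi$ and $f$. The envelope $B$ justifies differentiation under the integral sign. It follows that $K(\theta,\cdot)$ vanishes at $\theta$ together with its first derivative. Its second derivative is jointly continuous and equals the Fisher information at $\theta$. By compactness and identifiability, there is $\kappa>0$ with
$$\kappa(\theta-\theta')^2\le K(\theta,\theta')\le C(\theta-\theta')^2.$$
Also, $\mathcal I(v;s^1)$ is finite, since it is at most $\sup K$.

Fix an estimator $\hat v=\hat v(p)$. Put $d=\hat v-v$ and $\mathcal L=E\,K(v,\hat v)$. We may assume that $n$ is large and $\mathcal L\le1/n$. Then $Ed^2\le1/(\kappa n)$.

**Step 1: the price cannot fit better than the truth.** Shannon's lower bound (Cover and Thomas, 2006) gives $\mathcal I(v;p)\ge\frac12\log n-C$. This exceeds $\mathcal I(v;s^i)$ for large $n$. By (T1), $\mathcal I(s^i;p)\le\mathcal I(s^i;v)$ for each $i\in A$.

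Let $\bar f$ be the marginal density of a signal. Nonnegativity of divergence gives the standard variational bound
$$\mathcal I(s^i;p)\ge E\log\frac{f(s^i\mid\hat v)}{\bar f(s^i)},\qquad\text{while}\qquad\mathcal I(s^i;v)=E\log\frac{f(s^i\mid v)}{\bar f(s^i)}.$$
Therefore
$$E\big[\ell(s^i,\hat v)-\ell(s^i,v)\big]\le0\qquad\text{for }i\in A.\tag{8}$$

**Step 2: expansion.** Define
$$G(\theta)=\sum_{i\in A}\big[\ell(s^i,\theta)-\ell(s^i,v)+K(v,\theta)\big].$$
Then $G(v)=0$, and $G'(v)$ is the score $S=\sum_{i\in A}\partial_\theta\ell(s^i,v)$. Let $Q=\sup_\Theta|G''|$.

Given $v$, both $G''(\theta)$ and $G'''(\theta)$ are sums of at most $n$ independent centered terms with uniformly bounded fourth moments. For any fixed $\theta_0\in\Theta$ we have $Q\le|G''(\theta_0)|+\int_\Theta|G'''|$. Hence $EQ^4\le Cn^2$. By (8) and Taylor's theorem,
$$n\mathcal L\ge E\,G(\hat v)\ge E[dS]-\tfrac12E[d^2Q].\tag{9}$$

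**Step 3: the two terms.** Let $b(\theta)=E[d\mid v=\theta]$. The estimator depends only on the signals in $A$ and an independent shock. Hence $b'(\theta)=E[dS\mid v=\theta]-1$. Integration by parts gives
$$E[dS]=1-\int b\,\pi'\ \ge\ 1-\Big(Ed^2\int\frac{\pi'^2}{\pi}\Big)^{1/2}\ \ge\ 1-Cn^{-1/2}.$$
Since $d$ is bounded, splitting at $Q=n^{3/4}$ gives
$$E[d^2Q]\le n^{3/4}Ed^2+Cn^{-9/4}EQ^4\le Cn^{-1/4}.$$
Substituting into (9) proves the first claim.

**The pooled benchmark.** Now let $\hat v$ be the maximum likelihood estimator from $n'$ signals, and define $G$, $S$ and $Q$ using those signals. Then
$$\kappa n'd^2\le n'K(v,\hat v)\le G(\hat v)\le|d||S|+\tfrac12d^2Q.$$
On $\{Q\le\kappa n'\}$, this yields $|d|\le2|S|/(\kappa n')$. There $n'K(v,\hat v)\le CS^2/n'$, which is bounded in $L^2$. The complementary event has probability $O(n'^{-2})$, and $K$ is bounded. Thus $n'K(v,\hat v)$ is uniformly integrable.

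By the asymptotic normality of maximum likelihood at interior parameters (van der Vaart, 1998, Chapter 5), $n'K(v,\hat v)$ converges in distribution to $\chi_1^2/2$. Its mean therefore converges to $1/2$. ∎

### A.6. Proof of Theorem 5

Positive constants $c$, $c_1$ and $C$ depend only on $\pi,f,\underline a,\bar a$.

Because $t$ is finite, $\mathcal I(v;s^i)<H(v)$. We may assume that $H(v\mid p)$ is below a small constant. We choose it so that $\mathcal I(v;p)>\mathcal I(v;s^i)$, and so that the best guess of $v$ from $p$ errs with probability at most $1/4$ in each state.

Let $m_i$ be the fraction of type $i$ that links $s^i$ to $v$, and let $A=\{i:m_i>0\}$. By (T1) and (1),
$$\mathcal I(s^i;p\mid v)\le\mathcal I(s^i;v\mid p)\le H(v\mid p)\qquad\text{for }i\in A.\tag{10}$$
We show that the footprints on the left sum to at least $c/n$.

**Step 1: demand.** A trader with utility $U$ and log-odds $\lambda$ who faces the price $z$ chooses $x$ to solve
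$$\lambda-\log\frac z{1-z}=\int_{-xz}^{x(1-z)}\frac{-U''(w)}{U'(w)}\,dw.$$
The derivative of the right side in $x$ lies in $[\underline a,\bar a]$. Under $R_v$ and $R_s$, the log-odds equal $t(s^i)$ plus a function of $z$. Under $R_p$, they depend only on $z$. Type $i$'s total demand is therefore a function of $t(s^i)$ and $z$. Its difference quotients in $t$ lie in $[m_i/\bar a,\ m_i/\underline a]$.

Write $X(\vec s,z)$ for aggregate demand. By monotonicity and market clearing, $X(\vec s,\cdot)$ is a decreasing bijection from $(0,1)$ to $\mathbb R$, and so is continuous. Moreover,
$$\{p\ge z\}=\{X(\vec s,z)\ge u\},\qquad\{p>z\}=\{X(\vec s,z)>u\}.$$
The price is informative, so $m\ne0$. Fix a reference profile $\vec s^{\,0}$. For each state $v$,
$$E\Big[\sup_z|X(\vec s,z)-X(\vec s^{\,0},z)|\ \Big|\ v\Big]\le C\|m\|_1,\tag{11}$$
where we take all coordinates of $\vec s^{\,0}$ equal to one fixed signal value. By dominated convergence, $\bar X(z)=E[X(\vec s,z)\mid v=1]$ is continuous. By (11), it maps onto $\mathbb R$.

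**Step 2: supply is concentrated.** Since $\beta(\{1\}\mid p)$ is nondecreasing, the best guess is a threshold rule. For some $z_0$, therefore,
$$\Pr\big(u\le X(\vec s,z_0)\mid v=1\big)\ge\tfrac34,\qquad\Pr\big(u\ge X(\vec s,z_0)\mid v=0\big)\ge\tfrac34.$$
By (11) and Markov's inequality, in each state $X(\vec s,z_0)$ is within $C\|m\|_1$ of $X(\vec s^{\,0},z_0)$ with probability at least $7/8$. The distribution of $u$ is the same in both states. Hence $u$ lies in a fixed interval of length $2C\|m\|_1$ with probability at least $1/4$.

**Step 3: demand fluctuates.** Condition on $v=1$ in this step and the next. For any $z$, write
$$Y=X(\vec s,z)-\bar X(z)=\sum_{i\in A}Y_i,$$
where $Y_i$ is type $i$'s centered demand. The $Y_i$ are independent, and Step 1 gives $EY^2\le C\|m\|_2^2$.

Let $Y_i'$ be independent copies. Symmetrization, Khintchine's inequality and Jensen's inequality give
$$E|Y|\ge\tfrac12E\Big|\sum_i(Y_i-Y_i')\Big|\ge c\,E\Big(\sum_i(Y_i-Y_i')^2\Big)^{1/2}\ge c\Big(\sum_i\big(E|Y_i-Y_i'|\big)^2\Big)^{1/2}.$$
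By Step 1, $E|Y_i-Y_i'|\ge cm_i$. Hence $EY^+\ge2c_1\|m\|_2$, uniformly in $z$.

Since $EY=0$, we have $E[Y\mathbb 1\{Y\ge\theta\}]\ge0$ for every $\theta$. Also, $Y\mathbb 1\{Y\ge\theta\}\ge Y^+-|\theta|$. Therefore
$$E[Y\mathbb 1\{Y\ge\theta\}]\ge c_1\|m\|_2\qquad\text{whenever }|\theta|\le c_1\|m\|_2.\tag{12}$$

**Step 4: the footprint.** Since $\|m\|_1\le\sqrt n\,\|m\|_2$, the interval from Step 2 is covered by at most $C\sqrt n$ intervals of length $c_1\|m\|_2$. One of them contains $u$ with probability at least $c/\sqrt n$. Choose $z$ so that $\bar X(z)$ lies in that interval, and let
$$F=\{p\ge z\}=\{Y\ge u-\bar X(z)\}.$$
By (12) and the independence of $u$, we have $E[Y\mathbb 1_F]\ge c\|m\|_2/\sqrt n$. On the other hand, the Cauchy–Schwarz inequality gives
$$E[Y\mathbb 1_F]=\sum_{i\in A}\operatorname{Cov}\big(Y_i,\Pr(F\mid s^i)\big)\le C\|m\|_2\Big(\sum_{i\in A}\operatorname{Var}\Pr(F\mid s^i)\Big)^{1/2}.$$
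So the last sum is at least $c/n$. By data processing and Pinsker's inequality,
$$\mathcal I(s^i;p\mid v=1)\ge2\operatorname{Var}\Pr(F\mid s^i).$$
Thus $\sum_{i\in A}\mathcal I(s^i;p\mid v)\ge c/n$. Summing (10) gives $H(v\mid p)\ge c/n^2$.

For the second claim, the entropy of a binary distribution $(b,1-b)$ is at most $2\sqrt{b(1-b)}$. Hence $H(v\mid s^1,\dots,s^{n'})\le\rho^{n'}$, where $\rho=\int\sqrt{f(s\mid0)f(s\mid1)}\,ds<1$. ∎

*Existence with finite-valued signals.* Suppose traders have a common CARA tolerance $r$ and $u$ has a positive log-concave density. For a common distribution $\mu$ over trees, put $m=1-\mu(R_p)$, $T=\sum_it(s^i)$ and $Z=rmT-u$.

The law of $(v,s^i,Z)$ is continuous in $\mu$ in total variation. Since $v$ and $s^i$ are finite-valued, the edge weights are continuous. Kakutani's theorem gives a $\mu$ supported on CLTs.

The posterior log-odds $\lambda(z)$ given $Z=z$ are bounded and continuous. They are also nondecreasing, because $T$ has likelihood ratio $e^T$ and log-concave noise preserves monotone likelihood ratios. With $\lambda_0$ the prior log-odds, set
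$$\log\frac{\Pi(z)}{1-\Pi(z)}=\frac z{nr}+\mu(R_s)\lambda_0+(1-\mu(R_s))\lambda(z).$$
Each trader demands $r$ times the excess of her log-odds over those of the price. With the price function $\Pi(Z)$, aggregate demand is therefore $rmT-\Pi^{-1}(p)$. This is a monotone equilibrium.

### A.7. Proof of Theorem 6

Here $t(s)=\tau_0(s-\frac12)$. The sum $T=\sum_it(s^i)$ is $N(\tau/2,\tau)$ given $v=1$ and $N(-\tau/2,\tau)$ given $v=0$. Let a fraction $m>0$ of each type use $R_v$, and let the rest use the tree $R_q$ centered at $q$. Put
$$\kappa=\frac{\sigma_u^2}{r^2m^2},\qquad Z=T-\frac u{rm},\qquad q=\mathbb 1\{Z>0\}.$$
The precision of $Z$ is $y=\tau^2/(\tau+\kappa)\ge\tau-\kappa$. In each state, $q$ differs from $v$ with probability $\varepsilon=\Phi(-\sqrt y/2)$.

The log-odds given $q$ are $\lambda(q)=(2q-1)\log[(1-\varepsilon)/\varepsilon]$. The market clears at the price defined by
$$\log\frac p{1-p}=\lambda(q)+\frac{mZ}n.$$
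This price is strictly increasing in $Z$ and exceeds $1/2$ exactly when $q=1$. The excess demand schedule determines $Z$, so condition 5 holds. It remains to choose $m$ so that the trees in use are CLTs.

Let $\kappa_0=\max\{6,\sigma_u^2/r^2\}$. For large $n$, we have $\mathcal I(v;q)>\mathcal I(v;s^i)$ for all $\kappa\le\kappa_0$. We claim that, for large $n$,
$$\mathcal I(s^i;q)<\mathcal I(s^i;v)\qquad\text{at }\kappa=\kappa_0.\tag{13}$$
The claim suffices. If $\mathcal I(s^i;q)\le\mathcal I(s^i;v)$ at $m=1$, then $R_v$ is a CLT and we take $m=1$. Otherwise, continuity gives an $m<1$ with $\kappa<\kappa_0$ at which the two weights are equal. Both $R_v$ and $R_q$ are then CLTs.

To prove (13), write $s=s^i$, let $f_0,f_1$ be the signal densities in the two states, and let $g_q$ be the density of $s$ given $q$. Then
$$\mathcal I(s;q)-\mathcal I(s;v)=E[t(s)(q-v)]+E\,D_{KL}(g_q\,\|\,f_q).\tag{14}$$

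By symmetry across states and types, the first term equals $-(\varepsilon/n)\,E[T\mid Z\le0,v=1]$. Given $v=1$, normal regression and the Mills ratio bound give
$$E[T\mid Z]=\frac\tau{\tau+\kappa}\Big(\frac\kappa2+Z\Big),\qquad E[Z\mid Z\le0]\ge-\frac{2(\tau+\kappa)}\tau.$$
Hence
$$E[T\mid Z\le0,v=1]\ge\frac{\tau\kappa}{2(\tau+\kappa)}-2,$$
which is at least $1/2$ for $\kappa=\kappa_0$ and large $n$. Since $\varepsilon\ge\Phi(-\sqrt\tau/2)$, the first term in (14) is at most $-c\,n^{-3/2}e^{-\tau/8}$.

For the second term, Bayes' rule gives
$$\frac{g_1(s)}{f_1(s)}-1=-\Pr(q=0\mid v=1,s)+e^{-t(s)}\Pr(q=1\mid v=0,s).$$
By Chernoff's bound with exponent $1/2$, each term on the right is at most $Ce^{-t(s)/2}e^{-\tau/8}$ in absolute value. Moreover, $E[e^{-t(s)}\mid v=1]=1$. The $\chi^2$ divergence of $g_1$ from $f_1$, and hence the Kullback–Leibler divergence, is therefore at most $Ce^{-\tau/4}$. The case $q=0$ is symmetric. The first term in (14) dominates for large $n$, which proves (13). ∎

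## References

Breon-Drish, B. (2015). On existence and uniqueness of equilibrium in a class of noisy rational expectations models. *Review of Economic Studies* 82, 868–921.

Cheng, C., and R. F. Barber (2026). Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405.

Cheng, C., J. Duchi, and R. Kuditipudi (2022). Memorize to generalize: On the necessity of interpolation in high dimensional linear regression. arXiv:2202.09889.

Chow, C. K., and C. N. Liu (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory* 14, 462–467.

Cover, T. M., and J. A. Thomas (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Ellis, A., M. Piccione, and S. Zhang (2026). Equilibrium information aggregation under machine learning. arXiv:2607.13670.

Gill, R. D., and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

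Grossman, S. (1976). On the efficiency of competitive stock markets where trades have diverse information. *Journal of Finance* 31, 573–585.

Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51, 1261–1282.

Guo, D., Y. Wu, S. Shamai, and S. Verdú (2011). Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Transactions on Information Theory* 57, 2371–2385.

Hellwig, M. F. (1980). On the aggregation of information in competitive markets. *Journal of Economic Theory* 22, 477–498.

Shimao, H. (2026). The opposing informational effects of AI trading. arXiv:2611.18872.

Spiegler, R. (2016). Bayesian networks and boundedly rational expectations. *Quarterly Journal of Economics* 131, 1243–1290.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

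Vives, X. (1993). How fast do rational agents learn? *Review of Economic Studies* 60, 329–347.

Wu, Y., and S. Verdú (2011). MMSE dimension. *IEEE Transactions on Information Theory* 57, 4857–4879.
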